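# LIMITS OF COMPLETE PIVOTING IN THE ACCURATE SOLUTION OF CAUCHY LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ill-conditioned least squares problem can be solved accurately from an accurate decomposition $A=XDY$ with $D$ diagonal and $X$, $Y$ well conditioned. For Cauchy matrices the factors are computed by Gaussian elimination with complete pivoting, and they are well conditioned in experiments. We show that this fails in the worst case. Column-scaled Cauchy matrices approach the bound $2^{n-2}$ on the entries of $X^{-1}$ that holds for all nonsingular $n\times n$ matrices, and unscaled real Cauchy matrices can have $\kappa_2(X)\ge(5/3)^{n-O(\sqrt n)}$. We then prove two lower bounds for the forward error, in binary floating point arithmetic with small unit roundoff $\mathtt u$ and without overflow or underflow. First, two column-scaled Cauchy problems with $n=\log_2(1/\mathtt u)+O(\log\log(1/\mathtt u))$ columns have identical computed factors, although for most right-hand sides no vector approximates both solutions. The leading term of $n$ is optimal. Second, for an unscaled square Cauchy matrix of order $O(\log(1/\mathtt u))$, the solver of Castro-González, Ceballos, Dopico, and Molera, run with standard Householder QR and no fused multiply-add, either breaks down or has relative error at least $1-o(1)$ for most right-hand sides. Finally, we determine within a factor $4/3$ the worst-case size of the entries of $L^{-1}$ for partial pivoting on row-scaled real Vandermonde matrices.

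**Key words.** Cauchy matrices, complete pivoting, least squares problems, lower bounds, rank-revealing decompositions, Vandermonde matrices

**AMS subject classifications.** 65F20, 65F35, 65G50, 15A23, 15B05

## 1. Introduction

Many accurate algorithms for structured matrices start from a *rank-revealing decomposition* (RRD), that is, a factorization $A=XDY$ in which $D$ is diagonal and $X$ and $Y$ are well conditioned. Accurate RRDs yield accurate singular values [4, 5], con-eigenvalues [7], and solutions of linear systems [6]. Castro-González, Ceballos, Dopico, and Molera [2] extended this approach to the least squares (LS) problem $\min_x\|b-Ax\|_2$, where $A$ is $m\times n$. To first order in the unit roundoff $\mathtt u$, their computed solution satisfies

$$\frac{\|\widehat x_0-x_0\|_2}{\|x_0\|_2}\le \mathtt u\,f(m,n)\,\bigl(\kappa_2(Y)+\kappa_2(X)\,\chi(A,b)\bigr),\qquad \chi(A,b):=\frac{\|A^\dagger\|_2\|b\|_2}{\|x_0\|_2},\tag{1.1}$$

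where $x_0=A^\dagger b$ and $f$ grows polynomially. The factor $\chi(A,b)$ is moderate for most $b$. Indeed, if $b$ is uniform on the unit sphere, its component along the last left singular vector shows that $\chi(A,b)>t\sqrt m$ has probability at most $1/t$.

The value of (1.1) therefore depends on $\kappa_2(X)$ and $\kappa_2(Y)$. For Cauchy and Vandermonde matrices, the factors come from Demmel's structured version [4] of Gaussian elimination with complete pivoting (GECP). In the thousands of Cauchy tests in [2], $\kappa_2(A)$ reaches about $10^{100}$, while $\kappa_2(X)\le72$ and $\kappa_2(Y)\le58$. The general a priori estimate is far weaker. A unit lower triangular matrix with entries of modulus at most one satisfies $|(L^{-1})_{ij}|\le2^{i-j-1}$ for $i>j$ [8, Chapter 8]. For $A$ of full column rank this gives

$$\max\{\kappa_2(X),\kappa_2(Y)\}\le\sqrt{mn}\;2^{n-1}.\tag{1.2}$$

Exponential examples without structure are classical [9, 12]. A Cauchy matrix, however, has only $m+n$ parameters, so one may hope to replace (1.2) by a polynomial bound and make (1.1) an unconditional guarantee for this class.

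We prove that no such improvement exists. A concrete example is

$$C=\Bigl[\frac1{z_i-y_j}\Bigr]_{i,j=1}^n,\qquad z_k=(-3)^k,\qquad y_k=\min\Bigl\{1+\frac k4,\ \frac92\Bigr\}\,(-3)^k.\tag{1.3}$$

Its nodes have relative gaps at least $1/5$, and GECP meets no ties. Nevertheless $\kappa_2(X)\ge(3/2)^{n-14}/145$ for $n\ge14$, which exceeds $10^{16}$ at $n=120$. Other members of the same family reach $(5/3)^{n-O(\sqrt n)}$. If column scalings are allowed, as they are in [4], then even the base $2$ in (1.2) is optimal.

A large value of $\kappa_2(X)$ shows only that (1.1) is uninformative, so we also bound the actual error from below. For small $\mathtt u$, and barring overflow and underflow, we construct two column-scaled Cauchy matrices whose computed factors agree bit for bit. Any method that works from these factors and $b$ commits, on one of the two problems, a relative error of at least

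$$1-O\Bigl(\frac{\chi(A,b)}{2^n\,\mathtt u}\Bigr).\tag{1.4}$$

Up to polynomial factors, (1.4) takes effect exactly where (1.1)–(1.2) cease to guarantee accuracy. For unscaled matrices we prove that the algorithm of [2], with standard Householder QR and no fused multiply-add, either breaks down or obeys a similar bound with any base $\rho\in[3/2,5/3)$. These results do not contradict the error analysis in [2], which assumes well-conditioned factors. They show that the Cauchy structure does not supply that assumption.

We have found neither a subexponential bound nor a counterexample for Cauchy matrices in the literature. For diagonally dominant M-matrices, suitable pivoting does guarantee well-conditioned factors [11]. Pivoting rules that reveal the rank of every matrix are studied in [3, 10]. The quasi-polynomial lower bound of Shah and Urschel [15] concerns the growth factor of GECP, which is a different quantity. The work closest to ours is that of Andrievskii and Nazarov [1] on Leja points, sharpened by Pouchol [13]. They use the alternating geometric sequence $0,1,-2,4,\dots$ to show that an auxiliary upper bound for Lagrange polynomials can be exponential. Our unscaled example also uses alternating geometric nodes. The difficulty is to place the poles so that complete pivoting follows the bad order without the help of weights.

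Section 2 collects the formulas that we need. Section 3 constructs the Cauchy examples, and Section 4 proves the lower bounds for the error. Section 5 treats Vandermonde and positive definite Cauchy matrices, and Section 6 states what remains open.

## 2. Preliminaries and basic concepts

We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\asymp g$ if also $g\lesssim f$. Constants are absolute unless stated otherwise. Submatrices are written in MATLAB notation. The *relative gap* between distinct numbers $a$ and $a'$ is $|a-a'|/\max\{|a|,|a'|\}$.

A *scaled Cauchy matrix* is an $m\times n$ matrix, $m\ge n$, with entries

$$a_{ij}=\frac{w_iv_j}{z_i-y_j},$$

where the $m+n$ nodes $z_i,y_j$ are distinct and the weights are nonzero. It is *column-scaled* if all $w_i=1$, and *unscaled* if also all $v_j=1$.

Elimination without interchanges gives $A=LDU$. If $a^{(k)}_{ij}$, $i,j\ge k$, are the entries of the Schur complement at the start of step $k$, then $d_k=a^{(k)}_{kk}$, $L_{ik}=a^{(k)}_{ik}/d_k$, and $U_{kj}=a^{(k)}_{kj}/d_k$. When GECP makes no interchanges, $X=L$ and $Y=U$. For square $A$ we have

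$$(A^{-1})_{n1}=(L^{-1})_{n1}/d_n.\tag{2.1}$$

Define

$$r_k(t)=\prod_{l<k}\frac{t-z_l}{t-y_l},\qquad \phi_{j,k}(t)=\frac{z_j-y_j}{t-y_j}\prod_{\substack{l\le k\\ l\ne j}}\frac{(t-z_l)(z_j-y_l)}{(t-y_l)(z_j-z_l)}\quad(j\le k).$$

The function $\phi_{j,k}$ is the linear combination of $1/(t-y_1),\dots,1/(t-y_k)$ that equals $1$ at $z_j$ and vanishes at the other nodes $z_l$, $l\le k$. The following formulas are classical; see [4, 14].

**LEMMA 2.1.** *Let $A=LDU$ be a scaled Cauchy matrix.*

(a) *$a^{(k)}_{ij}=a_{ij}\,r_k(z_i)/r_k(y_j)$.*

(b) *If $A$ is square and column-scaled, then $(L^{-1})_{ij}=-\phi_{j,i-1}(z_i)$ for $i>j$.*

(c) *If $A$ is square and unscaled, then $|(A^{-1})_{ji}|=P_jQ_i/|z_i-y_j|$, where*

$$P_j=\frac{\prod_l|y_j-z_l|}{\prod_{l\ne j}|y_j-y_l|},\qquad Q_i=\frac{\prod_l|z_i-y_l|}{\prod_{l\ne i}|z_i-z_l|}.$$

*Proof.* Direct calculation and induction give

$$a^{(k+1)}_{ij}=a^{(k)}_{ij}\,\frac{(z_i-z_k)(y_j-y_k)}{(z_i-y_k)(y_j-z_k)},\tag{2.2}$$

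which proves (a). Row $i$ of $L^{-1}$ annihilates the first $i-1$ columns of $A$. It therefore annihilates the vector of values of $\phi_{j,i-1}$, which proves (b). In (c), $(A^{-1})_{ji}$ is the residue of $\phi_{i,n}$ at $y_j$. □

For separated real nodes these products are easy to estimate.

**LEMMA 2.2.** *Let $N\subset\mathbb R$ be a finite set whose relative gaps are all at least $\gamma\in(0,1)$. If $a\in N$ and $S\subseteq N\setminus\{a\}$, then*

$$\prod_{a'\in S}|a-a'|\asymp\prod_{a'\in S}\max\{|a|,|a'|\},$$

*with constants that depend only on $\gamma$.*

*Proof.* Put $\vartheta=1-\gamma$. The quotient of corresponding factors is $1\pm\min\{|a|,|a'|\}/\max\{|a|,|a'|\}$, with the minus sign when $aa'>0$. Among points of one sign, consecutive moduli have ratio at most $\vartheta$. Hence the quotient of the products lies between $\prod_{s\ge1}(1-\vartheta^s)^2$ and $\prod_{s\ge0}(1+\vartheta^s)^2$. □

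The method under study is [2, Algorithm 5.1], with the first step used there for Cauchy matrices.

**ALGORITHM 2.3.**

- **Step 1.** Form $A$ and compute $A=XDY$ by GECP, updating with (2.2) [4, Algorithm 3].
- **Step 2.** Compute the solution $x_1$ of $\min_x\|b-Xx\|_2$ by Householder QR.
- **Step 3.** Set $x_2=D^{-1}x_1$.
- **Step 4.** Compute $x_0=Y^\dagger x_2$ from the Householder QR factorization of $Y^*$.

We assume binary floating point arithmetic with rounding to nearest. As in [2], overflow and underflow are excluded. Ties between pivots are broken by a fixed rule on the indices.

Two properties of Step 1 follow from (2.2). First, for floating point data, all computed Schur complements and factors have entrywise relative errors $O(n\mathtt u)$. Second, a node $z_i$ enters only through the rounded differences $z_i-y_j$, and through rounded differences of two row nodes of which one is a pivot node of steps $1,\dots,n-1$.

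## 3. Cauchy matrices with ill-conditioned factors

In this section the arithmetic is exact. Each pivot will exceed its competitors by an explicit margin, which lets us pass to floating point arithmetic in Section 4.

### 3.1. Column-scaled matrices

Let $n\ge3$, $0<q\le1/16$, and $0<\epsilon\le1/4$. Define the $(n+1)\times n$ matrix $A(\epsilon)$ by

$$a_{ij}=\frac{2^{-j}y_j}{z_i-y_j},\qquad y_j=q^j,\qquad z_i=(2-4q)q^i\ \ (i<n),\qquad z_n=0,\qquad z_{n+1}=\epsilon q^n.\tag{3.1}$$

Its first $n$ rows form a square matrix $A_0$ that does not depend on $\epsilon$. All relative gaps between the nodes are at least $3/7$.

**THEOREM 3.1.** *The Schur complements of $A(\epsilon)$ satisfy*

$$|a^{(k)}_{ij}|\le(1-2q)\,|a^{(k)}_{kk}|\qquad\text{for } k<n,\ (i,j)\ne(k,k).\tag{3.2}$$

*In particular, GECP makes no interchanges on $A_0=LDU$. Moreover,*

$$|(L^{-1})_{n1}|\ge(1-2nq)\,2^{n-2}.\tag{3.3}$$

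*Thus the supremum of $\max_{i,j}|(X^{-1})_{ij}|$ under GECP, over real column-scaled $n\times n$ Cauchy matrices, is $2^{n-2}$.*

*Proof.* We have $r_k=(2-4q)^{k-1}h_k$, where

$$h_k(t)=\prod_{l<k}\frac{1-t/z_l}{1-t/y_l}.$$

Since $z_l>y_l$ for $l<n$, the function $h_k$ is nondecreasing on $[0,q^{k-1})$. This interval contains all nodes that remain at step $k$. Also $h_k(0)=1$ and $h_k(y_k)\le\prod_{s\ge1}(1-q^s)^{-1}\le8/7$.

Let $k<n$. If $i>k$, then $0\le z_i\le2qy_k<z_k$, and Lemma 2.1(a) gives

$$\frac{|a^{(k)}_{ik}|}{|a^{(k)}_{kk}|}\le\frac{z_k-y_k}{y_k-z_i}\le\frac{1-4q}{1-2q}\le1-2q.$$

If $j>k$ and $i\ge k$, we use $|z_i-y_j|\ge\frac34y_j$ and $|a_{kk}|\ge2^{-k}$ to get

$$\frac{|a^{(k)}_{ij}|}{|a^{(k)}_{kk}|}\le2^{k-j}\cdot\frac43\cdot\frac87\le\frac{16}{21}<1-2q.$$

This proves (3.2). By Lemma 2.1(b),

$$|(L^{-1})_{n1}|=\frac{z_1-y_1}{y_1}\prod_{l=2}^{n-1}\frac{z_l}{y_l}\,\frac{z_1-y_l}{z_1-z_l}\ge(1-4q)(2-4q)^{n-2},$$

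which implies (3.3). Letting $q\to0$ shows that the general upper bound $2^{n-2}$ is the supremum. □

As $q\to0$, the factor $L$ tends to the classical triangular example with $-1$ in every position below the diagonal [12].

### 3.2. Unscaled matrices

The weights in (3.1) dictate the order of the columns. Without them, GECP would begin with the smallest nodes, so a different construction is needed. We let the nodes increase in modulus and alternate in sign, and we move each pole slowly away from its node. The following lemma controls the resulting products.

**LEMMA 3.2.** *Let $t_1,\dots,t_N$ be real, with $|t_1|\le1$, $t_st_{s+1}\le0$, and $|t_{s+1}|\le|t_s|/2$. Then $\prod_s(1+t_s)$ lies between $1$ and $1+t_1$.*

*Proof.* By induction, $\prod_{s\ge2}(1+t_s)$ lies between $1$ and $1-t_1/2$. The number $(1+t_1)(1-t_1/2)=1+t_1(1-t_1)/2$ lies between $1$ and $1+t_1$, and the claim follows. □

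**THEOREM 3.3.** *Let $n\ge3$ and $0<\eta\le1/4$. Let $C=LDU$ be the unscaled $n\times n$ Cauchy matrix with nodes*

$$z_k=(-3)^k,\qquad y_k=c_kz_k,\qquad c_k=\min\{1+k\eta,\ 5-2\eta\}.\tag{3.4}$$

*Then the following statements hold.*

(a) *$|a^{(k)}_{ij}|\le e^{-\eta/5}|a^{(k)}_{kk}|$ whenever $(i,j)\ne(k,k)$. Hence GECP makes no interchanges.*

(b) $\displaystyle\kappa_2(L)\ge|(L^{-1})_{n1}|\ge\frac\eta{12}\prod_{k=2}^{n-1}\frac{c_k}3.$

*Proof.* Put $p=-3$, and set $c_l=1$ for $l\le0$. Then $1\le c_l\le5-2\eta$ and $0\le c_{l+1}-c_l\le\eta$ for all integers $l$. Fix $k$. For offsets $i,j\ge0$, let $\alpha_i=r_k(z_{k+i})$ and $\beta_j=1/r_k(y_{k+j})$. Then

$$\frac1{\alpha_i}=\prod_{s\ge1}\Bigl(1-\frac{c_{k-s}-1}{p^{i+s}-1}\Bigr),\qquad \beta_j=\prod_{s\ge1}\Bigl(1-\frac{c_{k-s}-1}{c_{k+j}\,p^{j+s}-1}\Bigr).\tag{3.5}$$

All factors are positive, and those with $s\ge k$ equal one. By Lemma 2.1(a),

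$$T_{ij}:=\frac{|a^{(k)}_{k+i,k+j}|}{|a^{(k)}_{kk}|}=\frac{c_k-1}{|p^i-c_{k+j}\,p^j|}\cdot\frac{\alpha_i}{\alpha_0}\cdot\frac{\beta_j}{\beta_0}.\tag{3.6}$$

For $c\ge1$ and $s\ge1$ we have $|cp^{s+1}-1|\ge2|cp^s-1|$. The numerators $c_{k-s}-1$ lie in $[0,4]$ and do not increase with $s$. So Lemma 3.2 applies to both products in (3.5), and it gives

$$\tfrac12\le\alpha_0\le1,\qquad \alpha_i\le\tfrac{20}{19}\ \ (i\ge2),\qquad \beta_0\ge1,\qquad \beta_j\le\tfrac{10}9\ \ (j\ge1).\tag{3.7}$$

The entries with offsets $(1,0)$ and $(2,0)$ nearly tie with the pivot and need sharper estimates. Shifting the index in (3.5) yields

$$\frac{\alpha_1}{\alpha_0}=\frac{3+c_{k-1}}4\,\Pi_1,\qquad \frac{\alpha_2}{\alpha_0}=\frac{(3+c_{k-1})(9-c_k)}{32}\,\Pi_2,\qquad \Pi_i:=\prod_{s\ge2}\frac{p^s-c_{k-s}}{p^s-c_{k+i-s}}.\tag{3.8}$$

A factor of $\Pi_i$ is at most $1$ for odd $s$, and at most $1+i\eta/(3^s-5)$ for even $s$. Since $\frac14+\frac1{76}+\frac1{724}+\cdots<0.27$, we obtain $\Pi_i\le e^{0.27\,i\eta}$. Therefore

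$$T_{10}\le\frac{c_k-1}4\,\Pi_1\le\Bigl(1-\frac\eta2\Bigr)e^{0.27\eta}\le e^{-\eta/5},$$

$$T_{20}=\frac{(c_k-1)(3+c_{k-1})}{32}\,\Pi_2\le\Bigl(1-\frac\eta2\Bigr)\Bigl(1-\frac\eta4\Bigr)e^{0.54\eta}\le e^{-\eta/5}.$$

For the other entries, (3.7) and (3.8) show that $\alpha_i/\alpha_0\le2.2$ for every $i$. If $i\ge3$, then $T_{i0}\le\frac4{28}\cdot2.2<\frac13$. Now let $j\ge1$. Every integer power of $-3$ is at most $1$ or at least $9$, and $1<c_{k+j}<5$. Hence

$$|p^i-c_{k+j}p^j|\ge3^j(c_{k+j}-1)\ge3(c_k-1),$$

and $T_{ij}\le\frac13\cdot2.2\cdot\frac{10}9<0.82$. As $e^{-\eta/5}>0.95$, part (a) follows.

For (b), Lemma 2.1(b) can be written as

$$|(L^{-1})_{n1}|=\frac{|z_1-y_1|}{|z_n-z_1|}\;r_n(z_n)\;\prod_{k=2}^{n-1}c_k\Bigl(1+\frac{1-1/c_k}{p^{k-1}-1}\Bigr).$$

The first factor is at least $3\eta/(3^n+3)\ge(\eta/4)\,3^{2-n}$. The second is at least $1/2$ by (3.7). The product of the terms in parentheses is at least $1-(\frac14+\frac1{28}+\frac1{244}+\cdots)>0.7$. Since $0.7/8>1/12$ and $\|L\|_2\ge1$, part (b) follows. □

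**COROLLARY 3.4.** *For every $n\ge16$ there is an unscaled real $n\times n$ Cauchy matrix $C$ for which GECP gives*

$$\kappa_2(X)\ge(5/3)^{n-O(\sqrt n)}\qquad\text{and}\qquad |d_n|\ge(5/3)^{n-O(\sqrt n)}\,\sigma_n(C).$$

*Proof.* At most $4/\eta$ positive indices have $c_k<5-2\eta$. So Theorem 3.3(b) gives

$$|(L^{-1})_{n1}|\ge\frac\eta{12}\,5^{-4/\eta}\Bigl(\frac{5-2\eta}3\Bigr)^{n-2}.$$

Take $\eta=n^{-1/2}$. The second claim follows from (2.1). □

The number $|d_n|$ is the error of the rank $n-1$ approximation produced by GECP. Thus GECP is not a rank-revealer in the sense of [3], even on unscaled Cauchy matrices. The matrix (1.3) is the case $\eta=1/4$. There $\prod_{k=2}^{13}(c_k/3)=17!/(5!\,12^{12})>0.332$ and $c_k/3=3/2$ for $k\ge14$, which gives the bound quoted in the Introduction.

## 4. Lower bounds for the forward error

Both theorems in this section concern the rounding errors that actually occur. The errors are not chosen by an adversary.

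### 4.1. The computed factors do not determine the solution

The first result applies to every possible replacement of Steps 2–4.

**THEOREM 4.1.** *There is an absolute constant $K$ with the following property. Suppose that $2^n\mathtt u\ge4$ and $Kn^2\mathtt u\le1$. Then there are two real column-scaled $(n+1)\times n$ Cauchy matrices $A$ and $A'$, with floating point nodes and weights and with relative gaps at least $3/7$, such that the following hold.*

(a) *Step 1 of Algorithm 2.3 computes identical factors for $A$ and $A'$.*

(b) *If $x_0=A^\dagger b$ and $x_0'=(A')^\dagger b$ are nonzero, then every vector $\widehat x$ satisfies*

$$\max\Bigl\{\frac{\|\widehat x-x_0\|_2}{\|x_0\|_2},\ \frac{\|\widehat x-x_0'\|_2}{\|x_0'\|_2}\Bigr\}\ge1-\frac{K\,\chi(A,b)}{2^n\,\mathtt u}.\tag{4.1}$$

*Proof.* In (3.1), let $q$ be the power of two with $1/(32n)<q\le1/(16n)$. Set $A=A(2^{-n})$ and $A'=A(\mathtt u/4)$. For large $K$, all nodes and weights are floating point numbers.

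Part (a). The margin $2q$ in (3.2) dominates the relative errors $O(n\mathtt u)$ of Step 1. So the first $n-1$ computed pivots are $(1,1),\dots,(n-1,n-1)$ for both matrices. In particular, the difference $z_{n+1}-z_n$ is never formed.

The two inputs differ only in $z_{n+1}$. This node enters only through rounded differences with floating point numbers $t\ge q^n$. In both cases $0<z_{n+1}\le\mathtt u\,t/4$, so $\mathrm{fl}(z_{n+1}-t)=-t$. The two computations therefore coincide.

Part (b). We use Lemma 2.2 throughout, together with $(2-4q)^j\asymp2^j$ for $j\le n$.

We first bound $\|A^\dagger\|_2$ from below. Let $g=A_0^{-1}e_1$. In the notation of the proof of Theorem 3.1, $|d_n|=2^{-n}/h_n(y_n)\le2^{-n}$. So (2.1) and (3.3) give $\|g\|_2\gtrsim4^n$. On the other hand,

$$A(\epsilon)g=[\,1,0,\dots,0,\phi_{1,n}(z_{n+1})\,]^T,\qquad |\phi_{1,n}(z_{n+1})|\asymp2^n\epsilon.$$

For $\epsilon=2^{-n}$ this vector has bounded norm. Hence

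$$\|A^\dagger\|_2\gtrsim4^n.\tag{4.2}$$

Next we bound $\|A(\epsilon)^\dagger\|_2$ from above. Let $B$ consist of rows $2,\dots,n+1$ of $A(\epsilon)$, with these row labels kept. For the nodes of $B$, the quantities in Lemma 2.1(c) satisfy

$$P_j\asymp\frac{2^jy_j^2}{y_1},\qquad Q_i\asymp2^{-i}y_1\ \ (2\le i<n),\qquad Q_n\asymp Q_{n+1}\asymp\frac{2^{-n}y_1}\epsilon.$$

Dividing by the column weight $2^{-j}y_j$, we obtain

$$|(B^{-1})_{ji}|\asymp\frac{2^{2j-i}\,y_j}{\max\{z_i,y_j\}}\le2^{\,j-|i-j|}\quad(i<n),\qquad |(B^{-1})_{ji}|\asymp\frac{2^{2j-n}}\epsilon\quad(i=n,n+1).$$

Summing these entries gives $\|A(\epsilon)^\dagger\|_2\le\|B^{-1}\|_2\lesssim2^n/\epsilon$. With $\epsilon=\mathtt u/4$ and (4.2), it follows that

$$\|x_0'\|_2\lesssim\frac{2^n}{\mathtt u}\,\|b\|_2\lesssim\frac{\chi(A,b)}{2^n\mathtt u}\,\|x_0\|_2.$$

If the second quotient in (4.1) is at least one, there is nothing to prove. Otherwise $\|\widehat x\|_2\le2\|x_0'\|_2$, and the first quotient is at least $1-2\|x_0'\|_2/\|x_0\|_2$. □

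To interpret the theorem, put $\lambda=\log_2(1/\mathtt u)$ and take $n=\lceil\lambda+3\log_2\lambda\rceil$. The hypotheses hold for small $\mathtt u$. The right-hand side of (4.1) is then $1-O(1/n)$ whenever $\chi(A,b)\le n^2$, which excludes a fraction $O(n^{-3/2})$ of the unit vectors $b$. No deterministic procedure that receives only $b$ and the computed factors can solve both problems, even in exact arithmetic.

Conversely, let $m=n+1$ and $\chi(A,b)\le n^2$. The first-order bound (1.1)–(1.2) is small when $n\le\lambda-c\log_2\lambda$, for a suitable constant $c$. Thus $\log_2(1/\mathtt u)$ is the leading term of the dimension at which failure becomes possible.

### 4.2. Failure for unscaled matrices

The second result uses the textbook form of Householder QR [8, Chapter 19]. If $g$ is the active part of the pivot column, the reflector is built from $v=g+\operatorname{sign}(g_1)\|g\|_2e_1$, or from a multiple of $v$. Each entry $a_i$ of a later active column $a$ is replaced by $\mathrm{fl}(a_i-f_i)$. Here the floating point number $f_i$ is the computed value of $2v_i(v^Ta)/(v^Tv)$, so the subtraction is not fused with a multiplication.

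We use three standard facts for $n\times n$ matrices.

1. The computed triangular factor of $G$ satisfies $G+\Delta G=Q\widehat R$, with $Q$ orthogonal and $\|\Delta G\|_2\lesssim n^{5/2}\mathtt u\|G\|_2$. The computed reflections change the norm of a vector by a factor $1+O(n^2\mathtt u)$ [8, Lemma 19.3 and Theorem 19.4].
2. Back substitution with a nonsingular $\widehat R$ solves exactly a system with matrix $\widehat R+\Delta R$, where $|\Delta R|\lesssim n\mathtt u|\widehat R|$ [8, Theorem 8.5].
3. If $n^4\mathtt u\,\kappa_2(\widehat Y)$ is small enough, Step 4 solves exactly a system with matrix $\widehat Y+\Delta Y$, where $\|\Delta Y\|_2\lesssim n^{5/2}\mathtt u\|\widehat Y\|_2$ [8, Theorem 21.4].

**THEOREM 4.2.** *For every $\rho\in[3/2,5/3)$ there is a constant $K$ with the following property. Suppose that $n\ge4$ and $Kn^4\mathtt u\le1$. Then there is an unscaled real $n\times n$ Cauchy matrix $C$, with floating point nodes and relative gaps at least $1/K$, such that for every floating point vector $b\ne0$, Algorithm 2.3 with Householder QR as above either divides by zero or returns $\widehat x_0$ with*

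$$\frac{\|\widehat x_0-x_0\|_2}{\|x_0\|_2}\ge1-\frac{K\,n\,\chi(C,b)}{\rho^n\,\mathtt u}.\tag{4.3}$$

*Proof.* Define $\eta$ by $3\rho=5-2\eta$. Implied constants may depend on $\rho$, and $K$ is chosen large in terms of them. Let $M\ge(Kn)^n$ be a power of two. Take the nodes (3.4), with three replacements:

$$y_{n-1}=M,\qquad y_n=8M,\qquad z_n=-8M.$$

The matrix of the theorem is obtained by rounding these nodes. Their relative gaps are at least $\eta/2$, so rounding changes each quantity in Lemma 2.1 by a relative amount $O(n\mathtt u)$. We may therefore make the estimates in parts 1–3 for the unrounded nodes. In part 4 we show that an entry of the triangular QR factor that should be exponentially small is computed either as zero or as a number of modulus at least $\mathtt u/2$.

*1. The pivots.* By Lemma 2.2, $|r_k|\asymp1$ at all nodes that remain at step $k$. Hence

$$|a^{(k)}_{ij}|\asymp\frac1{\max\{|z_i|,|y_j|\}}\qquad(i,j\ge k).\tag{4.4}$$

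For $k\le n-2$, the pivot has size $3^{-k}$ and the entries that involve a replaced node are $O(1/M)$. The other entries obey Theorem 3.3(a). At step $n-1$, the moduli of the entries are, up to relative errors $O(3^n/M)$,

$$\frac1M\begin{bmatrix}\alpha_0&\alpha_0/8\\ 1/9&1/16\end{bmatrix},\qquad \tfrac12\le\alpha_0\le1.$$

Thus every diagonal pivot wins by a fixed margin. Step 1 makes no interchanges, and $\widehat X,\widehat D,\widehat Y$ agree entrywise with $L,D,U$ to relative accuracy $O(n\mathtt u)$.

*2. The sizes of the factors.* We have $|z_k|\le|y_k|$ and $|y_{k+1}|\ge3|y_k|$. From (4.4),

$$|d_k|\asymp\frac1{|y_k|},\qquad |L_{ik}|\lesssim3^{k-i},\qquad |U_{kj}|\lesssim3^{k-j},$$

$$|L_{n,n-1}|\asymp1,\qquad |L_{nk}|\lesssim\frac{3^k}M\quad(k\le n-2).\tag{4.5}$$

Lemmas 2.1(b) and 2.2, applied to $-C^T$, give $|(U^{-1})_{ji}|\lesssim|y_j/y_i|\le3^{j-i}$ for $j<i$. Consequently $|L|$, $|U|$, and $U^{-1}$ have bounded norms. Applied to $C$, the same lemmas give

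$$|(L^{-1})_{n1}|\asymp\frac1M\prod_{l=2}^{n-1}\Bigl|\frac{y_l}{z_l}\Bigr|\asymp\rho^n.$$

By (2.1),

$$\|C^{-1}\|_2\gtrsim M\rho^n.\tag{4.6}$$

*3. The first $n-1$ columns of $L$.* Let $H=L(2:n-1,1:n-2)$ and $B=C(2:n-1,1:n-2)$, with the row labels kept. Then $B=HD_1U_1$, where $D_1$ and $U_1$ are the leading blocks of order $n-2$.

To estimate $B^{-1}$, pair $z_{l+1}$ with $y_l$. The quotient $|y_l/z_{l+1}|$ equals $\rho$ for all but a bounded number of indices $l\le n-2$. So Lemma 2.2 gives $P_j\asymp3^j\rho^{j-n}$ and $Q_i\asymp3^i\rho^{n-i}$ for the nodes of $B$. By Lemma 2.1(c),

$$|(B^{-1})_{ji}|\asymp3^{\min\{i,j\}}\rho^{j-i}.$$

Since $|(D_1U_1)_{kj}|\lesssim3^{-j}$, every entry in column $i$ of $H^{-1}=D_1U_1B^{-1}$ is bounded by a constant times

$$\sum_{j\le i}\rho^{j-i}+\sum_{j>i}(\rho/3)^{j-i}\lesssim1.$$

Thus $\|H^{-1}\|_2\lesssim n$.

Let $x\in\mathbb R^{n-1}$ be a unit vector and put $\sigma=\|L(:,1:n-1)\,x\|_2$. The last row and (4.5) give $|x(n-1)|\lesssim\sigma+3^n/M$. Rows $2,\dots,n-1$ give $\|x(1:n-2)\|_2\lesssim n(\sigma+|x(n-1)|)$. Hence $1\lesssim n(\sigma+3^n/M)$, and so

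$$\sigma_{\min}\bigl(L(:,1:n-1)\bigr)\gtrsim1/n.\tag{4.7}$$

*4. The last diagonal entry of $\widehat R$.* Let $\widehat R$ be the triangular factor computed from $\widehat X$, and let $\widehat R_1$ be its leading block of order $n-1$. By (4.7) and fact 1, $\sigma_{\min}(\widehat R_1)\gtrsim1/n$. In particular, each of the first $n-1$ active pivot columns $g$ has $\|g\|_2\gtrsim1/n$. All columns $a$ keep bounded norms. Since $\|v\|_2\ge\sqrt2\|g\|_2$, the corrections below the pivot row satisfy

$$|f_i|\le2\,|g_i|\,\frac{\|a\|_2}{\|g\|_2}\lesssim n\,|g_i|.\tag{4.8}$$

Let $\xi_k$ be the largest modulus in positions $(n,k),\dots,(n,n-2)$ before reflection $k$. By (4.5) and (4.8), $\xi_1\lesssim3^n/M$ and $\xi_{k+1}\le cn\,\xi_k$ for a constant $c$.

The $(n,n)$ entry starts at $1$. Reflection $k\le n-2$ changes it by $O(n\xi_k)$ and one rounding error. By the choice of $M$, its value $a_*$ after $n-2$ reflections lies in $[1/2,2]$. The last reflection gives $\widehat R_{nn}=\mathrm{fl}(a_*-f)$ for a floating point number $f$. If $|f|<1/4$, then $|a_*-f|>1/4$. Otherwise both $a_*$ and $f$ are integer multiples of $\mathtt u/2$. In either case,

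$$\widehat R_{nn}=0\qquad\text{or}\qquad|\widehat R_{nn}|\ge\mathtt u/2.$$

*5. Conclusion.* If $\widehat R_{nn}=0$, back substitution divides by zero. Otherwise, fact 2 gives $|\widehat x_1(n)|\lesssim\|b\|_2/\mathtt u$, and the bound on $\sigma_{\min}(\widehat R_1)$ then gives $\|\widehat x_1\|_2\lesssim n\|b\|_2/\mathtt u$. Step 3 multiplies the norm by $O(M)$. Step 4 multiplies it by $O(1)$, by fact 3. Using (4.6), we find

$$\|\widehat x_0\|_2\lesssim\frac{nM}{\mathtt u}\,\|b\|_2\lesssim\frac{n\,\chi(C,b)}{\rho^n\mathtt u}\,\|x_0\|_2,$$

and (4.3) follows. □

For small $\mathtt u$, all accuracy is therefore lost for most $b$ at an order $n=\log_\rho(1/\mathtt u)+O(\log\log(1/\mathtt u))$. The problem itself is easy. Each entry of $C^{-1}$ is a product and quotient of $O(n)$ differences of nodes. Forming $C^{-1}$ in this way and multiplying by $b$ gives a relative error $O(n^{3/2}\mathtt u)\,\chi(C,b)$. Since the nodes are separated, the same bound covers relative perturbations of size $\mathtt u$ in the nodes.

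## 5. Vandermonde and positive definite Cauchy matrices

We return to exact arithmetic. For a row-scaled Vandermonde matrix $[w_iz_i^{j-1}]$, elimination without interchanges produces the Newton basis. The argument of Lemma 2.1(b) then gives the inverse factor:

$$L_{ik}=\frac{w_i}{w_k}\prod_{l<k}\frac{z_i-z_l}{z_k-z_l},\qquad (L^{-1})_{ij}=-\frac{w_i}{w_j}\prod_{\substack{l<i\\ l\ne j}}\frac{z_i-z_l}{z_j-z_l}\quad(i>j).\tag{5.1}$$

Partial pivoting thus amounts to a weighted Leja ordering of the nodes. The bound in [1] that is independent of the spacing of the nodes is $2^{i-j-1}$. We replace the base $2$ by the optimal base $3/2$. The one-step inequality (5.3) and the nodes of the lower bound come from [1]. The two-step inequality (5.4) is what lowers the base.

**THEOREM 5.1.** *Let $L$ be the factor produced by partial pivoting on an $n\times n$ row-scaled Vandermonde matrix with distinct real nodes and nonzero weights. Then*

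$$|(L^{-1})_{ij}|\le\tfrac43\,(3/2)^{i-j-1}\qquad(i>j).$$

*For every $n\ge2$ and $0<\theta<1$ there is such a matrix, with no ties in the pivoting, for which $|(L^{-1})_{n1}|=\theta^{n-1}(3/2)^{n-2}$.*

*Proof.* Number the rows in pivot order. Fix $j$. The formulas (5.1) are invariant under affine changes of the nodes, so we may assume $z_j=0$. For $j<k\le i$ put

$$g_k(i)=\Bigl|\frac{w_i}{w_j}\Bigr|\prod_{\substack{l<k\\ l\ne j}}\frac{|z_i-z_l|}{|z_l|},\qquad \mu_k=\max_{i\ge k}g_k(i).$$

Then $|(L^{-1})_{ij}|=g_i(i)\le\mu_i$, and $\mu_{j+1}\le1$. The pivoting condition at step $k$ reads

$$|z_i|\,g_k(i)\le|z_k|\,g_k(k).\tag{5.2}$$

Since $g_{k+1}(i)=g_k(i)|z_i-z_k|/|z_k|$, we obtain

$$g_{k+1}(i)\le\frac{|z_i-z_k|}{\max\{|z_i|,|z_k|\}}\,\mu_k\qquad(i>k).\tag{5.3}$$

In particular $\mu_{j+2}\le2$. The upper bound follows by induction once we prove

$$\mu_{k+2}\le\max\bigl\{\tfrac32\mu_{k+1},\ \tfrac94\mu_k\bigr\}.\tag{5.4}$$

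Let $i\ge k+2$. If $|z_i-z_{k+1}|\le\frac32\max\{|z_i|,|z_{k+1}|\}$, then (5.3) gives $g_{k+2}(i)\le\frac32\mu_{k+1}$. Otherwise we can scale the nodes so that $\{z_i,z_{k+1}\}=\{-1,r\}$ with $1\le r<2$. Put $t=z_k$. Apply (5.2) at step $k+1$, and (5.3) to both indices $i$ and $k+1$. This gives

$$g_{k+2}(i)=\frac{1+r}r\,|z_i|\,g_{k+1}(i)\le\frac{1+r}r\,\mu_k\,\min\Bigl\{\frac{|t+1|}{\max\{1,|t|\}},\ \frac{r\,|t-r|}{\max\{r,|t|\}}\Bigr\}.$$

The minimum is at most $(1+r)/2$ in each of three cases.

- If $t<0$, the first term is at most $1$.
- If $0<t\le r$, the terms are at most $1+t$ and $r-t$, whose mean is $(1+r)/2$.
- If $t>r$, the terms are $1+1/t$ and $r-r^2/t$. Their mean with weights $r^2$ and $1$ is $r(1+r)/(1+r^2)\le(1+r)/2$.

Since $(1+r)^2/(2r)\le9/4$ on $[1,2]$, this proves (5.4).

For the lower bound, let $z_1=0$ and $z_k=(-2)^{k-2}$ for $k\ge2$. Choose positive weights recursively so that $|L_{k+1,k}|=\theta$. By (5.1),

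$$\frac{|L_{ik}|}{|L_{i,k+1}|}=\theta\,\frac{|z_{k+1}-z_k|}{|z_i-z_k|}\le\theta\qquad(i>k).$$

Thus $|L_{ik}|\le\theta^{i-k}$, and partial pivoting follows the given order without ties. The numbers $\omega_k=w_k\prod_{l<k}|z_k-z_l|$ satisfy $\omega_{k+1}=\theta|z_{k+1}-z_k|\,\omega_k$. Hence

$$|(L^{-1})_{n1}|=\frac{\omega_n}{\omega_1\,|z_2\cdots z_n|}=\prod_{k=1}^{n-1}\theta\,\frac{|z_{k+1}-z_k|}{|z_{k+1}|}=\theta^{n-1}(3/2)^{n-2}.\qquad\square$$

The weights can be removed by doubling the order. Recall that the method of [4] factors a Vandermonde matrix $V$ by applying GECP to $VF$, where $F$ is the discrete Fourier matrix. Up to normalization, $(VF)_{ij}=(1-z_i^n)/(1-z_i\zeta_j)$, where the $\zeta_j$ are the $n$th roots of unity. This is a scaled Cauchy matrix.

**COROLLARY 5.2.** *For every even $n\ge4$ there are an unscaled real $n\times n$ Vandermonde matrix $V$ and a positive definite Cauchy matrix $C=[1/(z_i+z_j)]_{i,j=1}^n$, with all $z_i>0$, such that GECP applied to $VF$ or to $C$ gives $\kappa_2(X)\ge\frac12(3/2)^{n/2-2}$, however ties are broken.*

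*Proof.* Let $s=n/2$. Take the example of order $s$ in Theorem 5.1, with $\theta^{s-1}>1/2$, and call its nodes $t_k$ and its weights $w_k$. Let $\tau_1,\dots,\tau_n$ be the points of the $s$ pairs

$$t_k,\qquad t_k+\frac{\delta\,w_k}{\prod_{l\ne k}|t_k-t_l|}\qquad(k=1,\dots,s).$$

Call an ordering of these points *admissible* if the multipliers in (5.1), with unit weights, have modulus at most one.

For small $\delta>0$, every admissible ordering starts with one point from each pair. Indeed, the product of distances to the chosen points is $O(\delta)$ at the partner of a chosen point, and it is bounded below on an untouched pair. After $s$ steps, this product equals $\delta w_k(1+O(\delta))$ at the remaining point of pair $k$. Up to signs and relative errors $O(\delta)$, the last $s$ steps are therefore those of the weighted example, which has no ties. We can fix $\delta$ so that $|(L^{-1})_{n,s+1}|>\frac12(3/2)^{s-2}$ for every admissible ordering.

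Now take $z_i=\epsilon\tau_i$ for $V$, and $z_i=1+\epsilon\tau_i$ for $C$. For any row and column order, Lemma 2.1(a) gives, as $\epsilon\to0$,

$$L_{ik}=(1+O(\epsilon))\prod_{l<k}\frac{\tau_i-\tau_l}{\tau_k-\tau_l}.$$

There are finitely many orders. So for small $\epsilon>0$, every row order chosen by GECP is admissible, and the strict lower bound persists. □

The nodes in Corollary 5.2 are extremely close, and we make no claim about floating point errors for these two matrices.

## 6. Conclusions and future work

The Cauchy structure makes the factors of GECP computable to high relative accuracy, but it does not make them well conditioned. For column-scaled Cauchy matrices the general exponential bound is sharp, and the computed factors can cease to determine the LS solution once $n$ slightly exceeds $\log_2(1/\mathtt u)$. For unscaled matrices with separated nodes, the solver of [2] can fail at a dimension of the same order. A guarantee for all Cauchy inputs must therefore rest on a check of $\kappa_2(X)$ and $\kappa_2(Y)$, or on a change of method, such as a stronger pivoting rule [3, 10].

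These are worst-case results, and they are consistent with the good behavior observed on random nodes. We report no numerical experiments, and the figures given for (1.3) are values of a proved bound. The constants in Section 4 are not explicit and the exponent range is assumed sufficient, so those theorems do not name a failing dimension for a particular IEEE format.

Two questions remain open. The worst-case exponential rate of $\kappa_2(X)$ for unscaled real Cauchy matrices lies between $5/3$ and $2$, and we have not determined it. We also do not know whether $\kappa_2(X)$ is polynomially bounded for the matrices $[1/(z_i+y_j)]$ with positive nodes and relative gaps bounded below.

## REFERENCES

[1] V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue constants associated with Leja points on the real line*, arXiv:2111.04607 (2021).

[2] N. Castro-González, J. Ceballos, F. M. Dopico, and J. M. Molera, *Accurate solution of structured least squares problems via rank-revealing decompositions*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1112–1128.

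[3] A. Damle, S. Glas, A. Townsend, and A. Yu, *How to reveal the rank of a matrix?*, arXiv:2405.04330 (2024).

[4] J. Demmel, *Accurate singular value decompositions of structured matrices*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 562–580.

[5] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač, *Computing the singular value decomposition with high relative accuracy*, Linear Algebra Appl., 299 (1999), pp. 21–80.

[6] F. M. Dopico and J. M. Molera, *Accurate solution of structured linear systems via rank-revealing decompositions*, IMA J. Numer. Anal., 32 (2012), pp. 1096–1116.

[7] T. S. Haut and G. Beylkin, *Fast and accurate con-eigenvalue algorithm for optimal rational approximations*, arXiv:1012.3196 (2010).

[8] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second ed., SIAM, Philadelphia, 2002.

[9] W. Kahan, *Numerical linear algebra*, Canad. Math. Bull., 9 (1966), pp. 757–801.

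[10] L. Miranian and M. Gu, *Strong rank revealing LU factorizations*, Linear Algebra Appl., 367 (2003), pp. 1–16.

[11] J. M. Peña, *LDU decompositions with L and U well conditioned*, Electron. Trans. Numer. Anal., 18 (2004), pp. 198–208.

[12] G. Peters and J. H. Wilkinson, *The least squares problem and pseudo-inverses*, Comput. J., 13 (1970), pp. 309–316.

[13] C. Pouchol, *Lebesgue constants of Leja sequences: a universal lower bound and improved upper bounds on the real line*, arXiv:2607.01836 (2026).

[14] S. Schechter, *On the inversion of certain matrices*, Math. Tables Aids Comput., 13 (1959), pp. 73–77.

[15] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189 (2026).
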